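# Network Estimation From Binary-Valued Observations Under Unknown Update Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the weighted adjacency matrix of a binary threshold network can be estimated from one trajectory when update times are not recorded. Every agent has its own unknown update probability at every step, so there is one nuisance parameter per observed bit, and deterministic update orders are included. We assume that agents update persistently, and that an agent with a negative self-weight has update probabilities bounded away from zero. The law of the observations is shown to determine each agent's switching probabilities up to a constant factor. Under standard Gaussian disturbances, it determines an agent's weights and threshold exactly when the agent has at least two neighbors, or one neighbor and an off-center threshold. For almost every network, no window of fixed length contains this information. Nevertheless, an estimator with a growing window is strongly consistent for every admissible schedule. When self-weights are nonnegative and update probabilities are bounded below, an explicit algorithm based on recursive counters converges at a polynomial rate.

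## I. Introduction

Genes, neurons and voters influence one another through networks that must often be inferred from binary records. Xing, He, Fang and Johansson [1], [2] gave a strongly consistent recursive estimator for such networks when all agents update at every step.

If updates are asynchronous, an unchanged output is ambiguous: the agent may have confirmed its state, or may not have acted. Simulations in [1] show the estimator deteriorating when agents update with a constant probability below one. Real activity need not be constant, or independent across agents. We therefore ask whether a schedule with no statistical model can make one network look like another.

### A. Motivating Examples

*Example 1 (Asynchronous Boolean networks).* Regulatory processes have different time scales, and the update order of a Boolean model is rarely known [3]. Suppose that an updating node follows its Boolean rule with probability $1-\eta$ and violates it with probability $\eta\in(0,1/2)$. One would like to recover the rules without knowing the order.

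*Example 2 (Binary choices with common rhythms).* In social interaction models, agents revise their choices asynchronously [4]. Suppose agent 1 tosses a fair coin at even times. At odd times, agent 2 copies agent 1 with probability $0.9$ and opposes it otherwise, while agent 3 tosses a fair coin. Agent 3 then switches with frequency $5/28$ when the other two agree, and $5/12$ when they disagree. It appears to respond to them, although it has no neighbors.

### B. Related Work

Bresler, Gamarnik and Shah [5] learn Ising models from dynamics with observed update times. The closest results with hidden updates are the likelihood methods of Zeng et al. [6] and the learning guarantees of Gaitonde, Moitra and Mossel [7]. Both use random updates at a constant rate, so the observations form a homogeneous Markov chain. Inference from stationary snapshots [8] also specifies the update mechanism. We know of no earlier identifiability or consistency theorem for general hidden schedules.

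Our problem has incidental parameters in the sense of Neyman and Scott [9], and we average over them as Kiefer and Wolfowitz did [10]. It resembles a proportional hazards model [11], except that no two individuals share a baseline hazard.

Several ingredients have precedents: identifying a nuisance factor through a nonlinear link [12], sequential reweighting [13], and contraction in Hilbert's projective metric [14]. Our negative result combines Gordin's martingale decomposition [15] with Livšic's use of periodic orbits [16].

### C. Contributions

1. We determine what is identifiable under an unknown schedule, including an exact criterion for each agent's parameters (Theorems 1 and 2).
2. We prove that windows of fixed length are insufficient for almost every network (Theorem 3).
3. We construct a strongly consistent estimator, and an explicit algorithm with a polynomial rate under stronger assumptions (Theorems 4 and 5).

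### D. Outline

Section II formulates the problem, Section III studies identifiability, Section IV gives the estimators, and Section V concludes. Longer proofs are in the appendices.

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and $\mathcal S=\{0,1\}^n$. The $i$-th row of $A$ is $A_i$. The standard Gaussian distribution function and density are $\Phi$ and $\phi$. When an agent $i$ is fixed, we write $s=(x,b)$, where $b=s_i$ and the *context* $x$ lists the other coordinates.

## II. Problem Formulation

### A. Problem

Consider
$$
S_{k+1,i}=\begin{cases}\mathbb I_{[A_iS_k+D_{k,i}\ge c_i]},&U_{k,i}=1,\\ S_{k,i},&U_{k,i}=0.\end{cases}\tag{1}
$$
Only $\{S_k\}$ is observed. We wish to estimate $\theta=(\theta^{(1)},\dots,\theta^{(n)})$, where $\theta^{(i)}=(A_i,c_i)$.

**Assumption 1 (Disturbance).** The variables $S_0$, $D_{k,i}\sim\mathcal N(0,1)$ and $U_{k,i}\sim\mathrm{Bernoulli}(p_{k,i})$ are mutually independent.

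The unknown array $p=(p_{k,i})$ is the *schedule*. Its entries may equal $0$ or $1$. Random schedules independent of the disturbances are covered by conditioning.

**Assumption 2 (Persistent updating).** For some unknown integer $B$,
$$\sum_{t=k}^{k+B-1}p_{t,i}\ge1\qquad\text{for all }k,i.$$

For deterministic update orders, this is the bounded-gap condition of asynchronous computation [17]. Such schedules form a set $\mathcal P_B$ that is compact in the product topology and invariant under the time shift $\tau$.

**Assumption 3.** Every agent $i$ satisfies $a_{ii}\ge0$ or $\inf_kp_{k,i}>0$.

Given $S_k=s$, the agents switch independently with probabilities $p_{k,i}q_i(s)$, where
$$q_i(s)=\Phi(y_i(s)),\qquad y_i(s)=(1-2s_i)(A_is-c_i).\tag{2}$$
We denote the resulting transition matrix by $P_{p_k}$. The condition $a_{ii}\ge0$ is equivalent to
$$q_i(x,0)+q_i(x,1)\le1\qquad\text{for all }x.\tag{3}$$

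### B. Motivating Examples Revisited

Example 2 is (1) with $B=2$, $a_{21}=2c_2=2\Phi^{-1}(0.9)$, and all other parameters zero.

In Example 1, $q_i(s)\in\{\eta,1-\eta\}$, and (3) holds when a node's rule is nondecreasing in its own state. Theorem 1 applies there as well. Its proof allows arbitrary $q_i(s)\in(0,1)$, with (3) in place of $a_{ii}\ge0$.

## III. Model Analysis

### A. Stability of Observation Sequences

For a word $\sigma\in\mathcal S^{\ell+1}$, let $N_k(\sigma)$ count its occurrences in $S_0,\dots,S_k$, and put
$$\bar N_k(\sigma)=\sum_{t=B}^kP\{(S_t,\dots,S_{t+\ell})=\sigma\}.$$

**Lemma 1 (Stability).** Under Assumptions 1 and 2, all $B$-step transition probabilities are at least some $\kappa=\kappa(\theta,B)>0$. Almost surely, $N_k(\sigma)=\bar N_k(\sigma)+O(k^{3/5})$, uniformly over words with $\ell\le\log_2k$.

*Proof.* In any $B$ consecutive steps, each agent has a time with $p_{t,i}\ge1/B$. Let it switch then if necessary, and at no other time. This gives
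$$\kappa=(\min q/B)^n(1-\max q)^{nB}.$$
Initial conditions are therefore forgotten geometrically, so the Doob martingale of $N_k(\sigma)$ has increments $O(\ell+1)$. By Azuma's inequality, a deviation of $k^{3/5}$ has probability at most $2\exp(-k^{1/5}/(C\log^2k))$. There are $O(k^n)$ words, and $EN_k-\bar N_k=O(B+\ell)$. The Borel–Cantelli lemma completes the proof. ∎

### B. Identifiability

Word counts describe the system started at a random time $t$. The state $S_t$ is then correlated with the upcoming schedule $\tau^tp$, as in Example 2. The next definition allows this correlation to be arbitrary.

**Definition 1.** An *environment of level $B$* is a joint law of $(S_0,p)$ on $\mathcal S\times\mathcal P_B$ with $P\{S_0=s\mid p\}\ge1/B$ for all $s$.

A parameter and an environment define a law of $\{S_k\}$. For an environment, the second alternative in Assumption 3 means that $\inf_kp_{k,i}$ is almost surely at least a positive constant.

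**Theorem 1 (Switching probabilities).** Suppose $\theta$ and its environment satisfy Assumption 3. If $\theta'$, in any environment, produces the same law of $\{S_k\}$, then there are constants $\gamma_j>0$ such that
$$q_j'(s)=\gamma_jq_j(s)\qquad\text{for all }j,s.$$

*Proof.* See Appendix A. ∎

Call $l\ne j$ a *neighbor* of $j$ if $a_{jl}\ne0$. Call $j$ *regular* if it has at least two neighbors, or exactly one neighbor and $c_j\ne\frac12A_j\mathbf 1$.

**Theorem 2 (Identifiability).**

(i) In the setting of Theorem 1, the off-diagonal entries of $A$ and $A'$ have the same signs, and $\theta'^{(j)}=\theta^{(j)}$ for every regular agent $j$.

(ii) If $j$ is not regular, then for every schedule a continuum of values of $\theta^{(j)}$ gives identical transition matrices after rescaling the schedule.

*Proof.* See Appendix B. ∎

**Remark 1.** The criterion is thus the same for one unknown constant probability per agent as for one unknown probability per observation. It is essential that the schedule does not react to the state. For small $\epsilon$, the choice $p_{k,i}=\epsilon/q_i(S_k)$ would erase the network entirely.

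### C. Windows of Fixed Length

In the synchronous model, pairs $(S_k,S_{k+1})$ identify the parameters [1]. Here no fixed number of consecutive states does.

**Theorem 3.** For Lebesgue-almost every $\theta$ and every $m\ge1$, there are a schedule and a neighborhood of $\theta$ with the following property. Every $\theta'$ in the neighborhood, under a suitable schedule, has the same almost sure limiting frequencies of all words in $\mathcal S^{m+1}$. All these schedules are $\{0,1\}$-valued and satisfy Assumption 2.

*Proof.* See Appendix C. ∎

## IV. Network Estimation

### A. A Balance Condition and Its Contraction Property

If all agents other than $i$ switch, none of them has a hidden update. On such steps we reweight the data so that the two switching directions of agent $i$ carry equal weight. Repeating this makes its state nearly independent of the schedule, for the following reason.

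**Lemma 2.** Let $q_0,q_1\in(0,1)$, $q_0+q_1\le1$, $\rho\in[0,1]$ and $g_0,g_1>0$. Put $g_b^+=(1-\rho q_b)g_b+\rho q_bg_{1-b}$. Then
$$\log\frac{g_1^+}{g_0^+}=\lambda\log\frac{g_1}{g_0}\qquad\text{for some }0\le\lambda\le\frac1{1+2\rho^2q_0q_1}.$$

*Proof.* Let $z=\log(g_1/g_0)$ and $\Delta=1-\rho q_0-\rho q_1\in[0,1]$. The left side vanishes at $z=0$, and its derivative is
$$\frac{\Delta e^z}{(\rho q_1+(1-\rho q_1)e^z)(1-\rho q_0+\rho q_0e^z)}.$$
The denominator is at least $e^z(\Delta+2\rho^2q_0q_1)$. ∎

### B. Network Estimation Algorithms

Both algorithms use only the counters
$$N_k(\sigma)=N_{k-1}(\sigma)+\mathbb I_{[(S_{k-\ell},\dots,S_k)=\sigma]}.$$
Neither needs $B$ or a lower bound on $p$. An estimate is set to zero whenever its definition is empty.

**Algorithm 1.** Put $m_k=\lfloor(\log_2k)/(8n)\rfloor$. Call $\theta'$ *feasible at level $B'$* if $\|\theta'\|\le B'$ and some environment of level $B'$ gives a law of $(S_0,\dots,S_{m_k})$ within $\ell^1$-distance $k^{-1/4}$ of $N_k/k$. At the smallest level with a feasible parameter, let $\theta_k$ be the lexicographically first one.

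**Algorithm 2.** For each agent $i$ and context $x$, proceed as follows.

1. For a length $m$, define $x_m=x$ and $x_l=\mathbf 1-x_{l+1}$. Take the largest $m\ge1$ for which every word $(x_0,b_0)\cdots(x_m,b_m)s$, with arbitrary bits $b_l$ and $s\in\mathcal S$, has count at least $k^{3/4}$.

2. Let $N(b_0,\dots,b_l)$ be the count of $(x_0,b_0)\cdots(x_l,b_l)$. Starting from $w_0=1$, compute for $0\le l<m$
$$
e_l(b)^{-1}=\sum_{b_0,\dots,b_{l-1}}w_l(b_0,\dots,b_{l-1})\,N(b_0,\dots,b_{l-1},b,1-b),\tag{4}
$$
and set $w_{l+1}(b_0,\dots,b_l)=w_l(b_0,\dots,b_{l-1})e_l(b_l)$.

3. Let $N^j$ count only the occurrences followed by a switch of agent $j$. Summing over $b_0,\dots,b_{m-1}$, put
$$
h_j(b)=\frac{\sum w_mN^j(b_0,\dots,b_{m-1},b)}{\sum w_mN(b_0,\dots,b_{m-1},b)},\qquad \hat H_j(i,x)=\log\frac{h_j(1)}{h_j(0)}.
$$

Finally, let $H_j(\theta^{(j)})$ be the vector with entries $\log(q_j(x,1)/q_j(x,0))$, indexed by $(i,x)$. Choose $\theta_k^{(j)}$ to minimize $\|H_j(\cdot)-\hat H_j\|$ over a fixed compact set containing the true value.

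### C. Asymptotic Properties

**Theorem 4 (Strong consistency).** Under Assumptions 1–3, Algorithm 1 satisfies $\theta_k^{(j)}\to\theta^{(j)}$ almost surely for every regular agent $j$.

*Proof.* See Appendix D. ∎

**Remark 2.** The theorem holds for each admissible schedule individually. The word frequencies need not converge.

**Assumption 3′.** Every agent satisfies both $a_{ii}\ge0$ and $\inf_kp_{k,i}>0$.

**Theorem 5 (Convergence rate).** Under Assumptions 1 and 3′, there is $\delta>0$, depending only on $\theta$ and $\inf_{k,i}p_{k,i}$, such that Algorithm 2 satisfies
$$\|\theta_k^{(j)}-\theta^{(j)}\|=O(k^{-\delta})\quad\text{a.s.}$$
for every regular agent $j$.

*Proof.* See Appendix E. ∎

**Remark 3.** Algorithm 1 is not claimed to be computationally efficient. Algorithm 2 relies on rare runs, so the exponent obtained is small for large networks. We do not claim that it is optimal.

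## V. Conclusion

Under Assumptions 1–3, a hidden schedule cannot disguise the parameters of a regular agent, although it can do so within any fixed window. Two questions remain open: the optimal estimation rate, and whether Assumption 3 can be removed.

## Appendix A: Proof of Theorem 1

Primes refer to the second system, and $B$ is a common level. Measures on $\mathcal P_B$ are finite and nonnegative, and their convergence is weak. Write $\tau\nu$ for the image of $\nu$ under the shift.

Let $L_s\nu$ be the law of the path from $s$, integrated over schedules against $\nu$. Call $(\nu,\nu')$ *matched at $s$* if $L_s\nu=L_s'\nu'$. Sums, positive multiples and limits of pairs matched at $s$ are matched at $s$. Restricting to a first transition $s\to s^+$ shows that
$$\big(\tau[P_{p_0}(s,s^+)\nu],\ \tau[P'_{p_0}(s,s^+)\nu']\big)\quad\text{is matched at }s^+.\tag{5}$$

For $J\subseteq\mathcal V$, put $p_{t,J}=\prod_{j\in J}p_{t,j}$ and $q_J=\prod_{j\in J}q_j$. The event that all agents in $J$ switch gives
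$$q_J(s)\int p_{0,J}\,d\nu=q_J'(s)\int p_{0,J}\,d\nu'.\tag{6}$$
In particular, matched measures have equal mass.

A *family* consists of a nonzero matched pair $(\nu_s,\nu_s')$ for each $s$, such that all $\nu_s'$ have the same null sets. The hypothesis provides one, with $\nu_s=P\{S_0=s,\,p\in\cdot\}$ and $\nu_s'$ defined likewise.

Fix an agent $i$. We construct a family in which neither measure depends on $s_i$.

**Step 1: Two operations.** By (6), positivity of $\int p_{0,J}$ is the same for all measures in a family. Choose $J\subseteq\mathcal V\setminus\{i\}$ maximal with this property. For every $j\notin J\cup\{i\}$, we have $p_{0,J}p_{0,j}=0$ almost everywhere. Such agents therefore contribute a factor of one to any transition in which exactly $J$ switches outside $i$.

Let $x^J$ be $x$ with the coordinates in $J$ switched. Abbreviate
$$\rho=p_{0,i},\qquad q_b=q_i(x,b),\qquad r_b=\frac{q_{J\cup\{i\}}(x,b)}{q'_{J\cup\{i\}}(x,b)}.$$
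Weight the transition $(x,b)\to(x^J,b^+)$ in (5) by $q'_{b^+}/q'_{J\cup\{i\}}(x,b)$ and sum over $b$. This gives the *free step*
$$
\begin{aligned}
\tilde\nu'_{x^J,b}&=\tau\big[p_{0,J}\big((1-\rho q_b')\nu'_{x,b}+\rho q_b'\nu'_{x,1-b}\big)\big],\\
\tilde\nu_{x^J,b}&=\frac{q_b'}{q_b}\,\tau\big[p_{0,J}\big((1-\rho q_b)r_b\nu_{x,b}+\rho q_br_{1-b}\nu_{x,1-b}\big)\big].
\end{aligned}\tag{7}
$$
Call the step *active* if $\int p_{0,J}\rho>0$. In that case we may instead keep only transitions in which $i$ switches. This gives the *forced step*
$$
\tilde\nu'_{x^J,b}=\tau[p_{0,J}\rho\,\nu'_{x,1-b}],\qquad
\tilde\nu_{x^J,b}=r_{1-b}\,\tau[p_{0,J}\rho\,\nu_{x,1-b}].\tag{8}
$$
Both operations produce families.

When iterating, we follow each context along $x\mapsto x^J$ and write $\Pi_t=\prod_{l<t}p_{l,J_l}$. After $t$ free steps, the pair belonging to a context has the form $\tau^t[\Pi_tg_{t,b}\mu]$, $b=0,1$. Here $\mu$ is an initial dominating measure, and the densities $g_{t,b}$ evolve pointwise by (7).

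**Step 2: Equalizing the primed measures.** Apply free steps to the initial family, with the two schedule laws as dominating measures. The primed densities start in $[1/B,1]$ and stay there, since (7) averages them. Their difference is multiplied at each step by $1-\rho(q_0'+q_1')$. Its absolute value is at most $1-\rho/C$ for a constant $C$. By Assumption 2, the difference tends to zero uniformly.

For the unprimed densities, $|\log(g_{t,1}/g_{t,0})|$ grows by at most a constant per step. After a step with $\rho\ge1/B$ it is bounded by a constant, because all four coefficients in (7) are then bounded above and below. It is therefore uniformly bounded.

Let $\mathcal G$ be the set of families satisfying
$$\nu'_{x,0}=\nu'_{x,1}=:\nu_x',\qquad \nu_x'\le B\nu'_{\tilde x}\ \text{ for all }x,\tilde x,\qquad \sum_x\nu_x'(\mathcal P_B)=1.$$
This set is compact, its masses are bounded away from zero, and both operations preserve it after normalization. In $\mathcal G$, the measures $\nu_{x,0}$ and $\nu_{x,1}$ have equal mass, and (6) gives the balance identity
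$$r_0\int p_{0,J}\rho\,d\nu_{x,0}=r_1\int p_{0,J}\rho\,d\nu_{x,1}.\tag{9}$$

Define the *spread*
$$\omega_x=\inf\{\log(\beta/\alpha):\ 0<\alpha\le\beta,\ \ \alpha\nu_{x,0}\le\nu_{x,1}\le\beta\nu_{x,0}\}.$$
Equal masses force $\alpha\le1\le\beta$, so $\omega_x$ is lower semicontinuous on $\mathcal G$. A subsequential limit of the normalized families above belongs to $\mathcal G$ and has finite spreads. Steps 3 and 4 produce a member of $\mathcal G$ whose spreads all vanish.

**Step 3: The case $a_{ii}\ge0$.** A forced step cannot increase a spread. To analyze free steps, start from any member of $\mathcal G$ with finite spreads and fix a context.

Let $\zeta_t$ be $\log(g_{t,1}/g_{t,0})$ minus the accumulated constants $\log(r_1q_1'q_0/(r_0q_0'q_1))$ from (7). By Lemma 2, there are numbers $v_t$, independent of the schedule, such that
$$\zeta_t-v_t=\log\frac{r_1g_{t,1}}{r_0g_{t,0}},\qquad \zeta_{t+1}-v_t=\lambda_t(\zeta_t-v_t),\qquad 0\le\lambda_t\le1.$$
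Moreover, $\lambda_t\le\bar\lambda<1$ whenever $p_{t,i}\ge1/B$.

Let $[\zeta_-,\zeta_+]$ be the smallest interval containing $\zeta_0$ almost everywhere. Its length is $\omega_x$. An inactive step leaves $\zeta_t$ unchanged almost everywhere on $\{\Pi_{t+1}>0\}$. At an active step, (9) says that $\zeta_t-v_t$ either vanishes almost everywhere or takes both signs on $\{\Pi_{t+1}p_{t,i}>0\}$. By induction, every active $v_t$ lies in $[\zeta_-,\zeta_+]$, and so does $\zeta_t$ almost everywhere on $\{\Pi_t>0\}$. Hence free steps cannot increase spreads either.

Now start from a minimizer of $\sum_x\omega_x$ over $\mathcal G$, and suppose $\omega_x>0$. Consider $B$ free steps.

- Suppose $v_t=\zeta_+$ at some active step. Then (9) forces $\zeta_t=v_t$ almost everywhere on $\{\Pi_{t+1}p_{t,i}>0\}$. Using a forced step at that time makes this spread zero.
- Otherwise, all active $v_t$ are at most some $v<\zeta_+$. Almost every schedule with $\Pi_B>0$ has an active time $t<B$ with $p_{t,i}\ge1/B$. Consequently $\zeta_B\le v+\bar\lambda(\zeta_+-v)<\zeta_+$ on that set.

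In either case one spread decreases and none increases, which contradicts minimality. All spreads of the minimizer are therefore zero.

**Step 4: The case $p_{t,i}\ge\epsilon$ for all $t$.** The unprimed measures from Step 2 are still supported on this closed set of schedules. Every step is active. We can use the same sets $J_t$ for any sequence of operations, since the choice of operation does not affect the unprimed null sets.

Fix a context, put $\mu=\nu_{x,0}+\nu_{x,1}$, and let $g$ be the column of the two densities. Its entries are bounded away from zero. Put $\alpha_t=1/p_{t,i}\in[1,1/\epsilon]$. Apart from the scalar $p_{t,J_t}p_{t,i}$, the operations act as follows.

- A forced step multiplies $g$ by an antidiagonal matrix $F_t$ with two positive entries.
- A free step multiplies $g$ by a positive matrix $T_t(\alpha_t)$. This is affine in $\alpha_t$, with strictly increasing diagonal entries and constant off-diagonal entries.

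The objects $F_t$ and $T_t(\cdot)$ do not depend on the schedule and range over a finite set.

Let $W_t$ be $F_{t-1}\cdots F_0$, scaled so that $|\det W_t|=1$. The two measures have equal mass after $t$ forced steps. Hence the nonzero entries of $W_t$ are bounded above and below.

Put $M_t(\alpha)=W_{t+1}^{-1}T_t(\alpha)W_t$. Take $K$ steps, free at $t_1<\dots<t_L$ and forced elsewhere. The resulting pair is proportional to
$$
\tau^K\Big[W_KM_{t_L}(\alpha_{t_L})\cdots M_{t_1}(\alpha_{t_1})g\ \mu_K\Big],\tag{10}
$$
where $\mu_K$ is the probability measure proportional to $\prod_{t<K}(p_{t,J_t}p_{t,i})\,\mu$.

We take three limits, using common subsequences for the finitely many contexts. By compactness of $\mathcal G$, each limit is again the unprimed part of a member of $\mathcal G$, up to a positive constant per context and a relabeling of contexts.

First let $K\to\infty$ along a subsequence on which $W_K\to W$ and the law of $(g,(\alpha_t)_{t\ge0},\tau^Kp)$ under $\mu_K$ converges to some $\bar\mu$. These variables lie in a compact metric space. Expression (10) converges to the last-coordinate marginal of
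$$WM_{t_L}(\alpha_{t_L})\cdots M_{t_1}(\alpha_{t_1})g\,\bar\mu.$$

Next choose a sequence of times along which $M_t(\cdot)\to M(\cdot)$ and $\alpha_t\to\bar\alpha$ weakly in $L^2(\bar\mu)$. Send $t_L,t_{L-1},\dots,t_1$ to infinity along it, in that order. The expression is affine in each $\alpha_{t_l}$, so the limit is the last-coordinate marginal of $WM(\bar\alpha)^Lg\,\bar\mu$.

Finally, $M(\alpha)$ is positive, entrywise nondecreasing, and strictly increasing in two entries. Its Perron eigenvalue $\Lambda(\alpha)$ is therefore strictly increasing. Its normalized Perron vector $v(\alpha)$ is continuous, and uniformly in $\alpha$ and $g$,
$$M(\alpha)^Lg=\Lambda(\alpha)^L\big(C(\alpha,g)v(\alpha)+o(1)\big),$$
with $C(\alpha,g)$ bounded above and away from zero. As $L\to\infty$, the normalized mass concentrates where $\bar\alpha$ is near its essential supremum $\alpha^*$. In any limit, the two measures are multiples of one measure, with coefficients $Wv(\alpha^*)$. Their spread is zero.

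**Step 5: Conclusion.** Zero spread and equal mass give $\nu_{x,0}=\nu_{x,1}$. If $\int p_{0,j}>0$, then (6) with $J=\{j\}$ yields
$$\frac{q_j'(x,0)}{q_j(x,0)}=\frac{q_j'(x,1)}{q_j(x,1)}\qquad\text{for every }x.\tag{11}$$
Continue with a forced step whenever the step is active, and a free step otherwise. This keeps all spreads zero.

Each $j$ has $\int p_{0,j}>0$ in one of the first $B$ families. Otherwise a set of schedules of positive measure would have $p_{t,j}=0$ for all $t<B$, contrary to Assumption 2. Thus (11) holds for every $j$. Since $i$ was arbitrary, $q_j'/q_j$ is constant on $\mathcal S$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal Y$ be the linear space of functions $s\mapsto(1-2s_j)(a^Ts-c)$.

**Lemma 3.** If $j$ is regular and $\psi$ is strictly convex or strictly concave on an interval containing the values of $y_j$, then $\psi\circ y_j\notin\mathcal Y$. If $j$ is not regular, then $\psi\circ y_j\in\mathcal Y$ for every $\psi$.

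*Proof.* Put $u=-c_j$ and $v=c_j-a_{jj}$. For a strictly convex or concave $\psi$ and $a\ne0$, the function $y\mapsto\psi(y+a)-\psi(y)$ is strictly monotone.

If $j$ has two neighbors with weights $a$ and $\tilde a$, membership in $\mathcal Y$ requires
$$\psi(u+\tilde a+a)-\psi(u+\tilde a)=\psi(u+a)-\psi(u),$$
which is impossible.

With exactly one neighbor, of weight $a$, membership is equivalent to
$$\psi(u+a)-\psi(u)=\psi(v)-\psi(v-a).$$
This holds for every $\psi$ if $u=v-a$, that is, if $2c_j=A_j\mathbf 1$. Otherwise it fails for strictly convex or concave $\psi$.

With no neighbors, $\psi\circ y_j$ depends only on $s_j$, and every such function belongs to $\mathcal Y$. ∎

The function
$$R(y)=\frac{\Phi(y)}{\phi(y)}=\int_0^\infty e^{yz-z^2/2}\,dz$$
is strictly convex, so $yR(y)=R'(y)-1$ is strictly increasing. For $\psi(y)=\Phi^{-1}(\gamma\Phi(y))$, differentiation gives
$$\psi'=\frac{R(\psi)}{R(y)},\qquad \frac{\psi''}{\psi'}=\frac{\psi R(\psi)-yR(y)}{R(y)}.$$
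Thus $\psi''$ has the sign of $\gamma-1$ throughout its domain.

For (i), Theorem 1 gives $\psi\circ y_j\in\mathcal Y$ with $\gamma=\gamma_j$. If $j$ is regular, Lemma 3 forces $\gamma_j=1$, and (2) then gives $\theta'^{(j)}=\theta^{(j)}$. For any $j$ and $l\ne j$, the sign of $a_{jl}$ is that of $q_j(\mathbf e_l)-q_j(\mathbf 0)$, where $\mathbf e_l$ is a unit vector. Scaling preserves this sign.

For (ii), take $\gamma>1$ close to one. Lemma 3 provides parameters with $q_j'=\gamma q_j$. Replacing $p_{k,j}$ by $p_{k,j}/\gamma$ preserves all transition matrices and gives a schedule in $\mathcal P_{2B}$. ∎

## Appendix C: Proof of Theorem 3

Identify $u\in\{0,1\}^n$ with an update set. Let $\pi$ be the stationary distribution when the $U_t$ are independent and uniform.

**Step 1: A spanning property.** Let $Q$ be the product of the transition matrices for the update sets
$$\{2\},\ \{1,2\},\ \{2\},\ \{1,2\},\ \{1\},\ \mathcal V.$$
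We claim that the $2^n$ vectors $\pi QP_u$ form a basis for almost every $\theta$. Their determinant is real analytic in $\theta$, so one nonzero value suffices.

Consider the rules
$$s_1\leftarrow\mathbb I_{[s_2-s_1\ge-1/2]},\qquad s_j\leftarrow\mathbb I_{[s_1-s_j\ge1/2]}\quad(j\ge2).$$
After each of the first five updates, the possible values of $s_1s_2$ are
$$\{00,10,11\},\quad\{10,01\},\quad\{11,00\},\quad\{10\},\quad\{00\}.$$
The sixth update leads to $\mathbf e_1$, where every updating agent switches. Multiply these weights and thresholds by a factor tending to infinity. The vectors $\pi QP_u$ converge to the $2^n$ distinct point masses, which proves the claim.

Fix a $\theta$ with this spanning property.

**Step 2: Periodic schedules.** Let $\mathcal A$ be the affine space of signed measures of mass one on $\mathcal S^{m+1}$ whose first and last $m$ coordinates have the same marginal. A periodic binary schedule $u$ containing a synchronous step has limiting word frequencies $\mu(\theta,u)\in\mathcal A$, which are continuous in $\theta$. We show that these points affinely span $\mathcal A$.

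Suppose a function $f$ has mean zero under every $\mu(\theta,u)$. It suffices to show that $f$ has integral zero under every element of $\mathcal A$.

Run the two-sided stationary system with independent uniform $U_t$. Solving the Poisson equation for the irreducible chain of $m$-tuples gives
$$f=\bar f+\xi(s_0,\dots,s_{m-1})-\xi(s_1,\dots,s_m)+f^0,$$
where $\bar f$ is constant and $E[f^0(S_0,\dots,S_m)\mid S_0,\dots,S_{m-1}]=0$.

Put $\chi_t=E[f^0(S_t,\dots,S_{t+m})\mid U]$. This depends only on $(U_l)_{l\le t+m-1}$ and has mean zero given $(U_l)_{l\le t+m-2}$. Hence
$$E\Big(\sum_{t=0}^{K-1}(\bar f+\chi_t)\Big)^2=K^2\bar f^2+K\,E\chi_0^2.\tag{12}$$

Compare the sum with the steady state of the schedule with period $(U_0,\dots,U_{K+m-2},\mathbf 1)$. There the expectations of $\bar f+f^0$ sum to zero over a period. Its first $K$ terms differ from ours only through the initial law, and the other $m$ terms are bounded.

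Each synchronous step contracts total variation by a fixed $\lambda<1$. Our sum is therefore at most
$$C+C\sum_{t\ge0}\lambda^{\#\{0\le l<t:\,U_l=\mathbf 1\}}$$
in absolute value. This bound has a finite second moment and does not depend on $K$. By (12), $\bar f=0$ and $\chi_0=0$ almost surely.

Let $h(s,u_0,\dots,u_{m-1})$ be the expectation of $f^0$ given the initial state and update sets. Condition $\chi_0$ on $U_{-7},\dots,U_{m-1}$ and apply Step 1. This gives $h=0$.

For fixed $s$, index paths by their switching sets. A path has positive probability exactly when each switching set is contained in the corresponding $u_t$. The map $f^0\mapsto h$ is thus triangular with positive diagonal, so $f^0=0$. What remains of $f$ has integral zero on $\mathcal A$.

**Step 3: Matching frequencies.** Choose periodic schedules $u^0,\dots,u^d$ whose frequencies form a full-dimensional simplex in $\mathcal A$. For $\theta'$ near $\theta$, its barycenter is a convex combination $\sum_l\beta_l\mu(\theta',u^l)$.

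In round $r=1,2,\dots$, run each $u^l$ for whole periods of total duration $r\beta_l+O(1)$. The resulting schedule satisfies Assumption 2. By geometric forgetting and Lemma 1, its word frequencies converge almost surely to the barycenter. ∎

## Appendix D: Proof of Theorem 4

Let $\mathcal E_k$ be the law of $(S_t,\tau^tp)$ for $t$ uniform on $\{B,\dots,k\}$. By Lemma 1, it is an environment of level $B^*$ for any fixed integer $B^*\ge\max(B,1/\kappa,\|\theta\|)$.

There are at most $2^nk^{1/8}$ words of length $m_k+1$. By Lemma 1, the word law generated by $(\theta,\mathcal E_k)$ is almost surely within $O(k^{1/8-2/5})=o(k^{-1/4})$ of $N_k/k$. Hence $\theta$ is eventually feasible at level $B^*$. The estimate $\theta_k$ then has norm at most $B^*$ and is feasible with an environment $\mathcal E_k'$ of level $B^*$.

Environments of a fixed level form a compact set. Every subsequence therefore has a further subsequence along which
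$$(\theta_k,\mathcal E_k',\mathcal E_k)\to(\theta',\mathcal E',\mathcal E).$$
Since $m_k\to\infty$, the pairs $(\theta,\mathcal E)$ and $(\theta',\mathcal E')$ give every finite word the same probability. Assumption 3 passes to $\mathcal E$. Theorem 2 now gives $\theta'^{(j)}=\theta^{(j)}$ for each regular $j$. ∎

## Appendix E: Proof of Theorem 5

Assumption 3′ implies Assumption 2. It also bounds all one-step transition probabilities below by some $\beta>0$, and the factors in Lemma 2 above by some $\lambda<1$.

Fix $(i,x)$ and a sample path on which Lemma 1 holds. The counts in step 1 of Algorithm 2 sum to at most $k$, and each has $\bar N_k\ge(k-B)\kappa\beta^{m+1}$. Therefore
$$\frac{\log k}{4\log(1/\beta)}-O(1)\le m\le\frac14\log_2k.$$
Every count used equals its value under $\bar N_k$ times $1+O(\varepsilon_k)$, uniformly, where $\varepsilon_k=k^{-3/20}$. The same holds for any positive combination of counts, even with data-dependent weights.

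Treat the computed weights as fixed numbers. For $B\le t\le k$, define
$$G_l(t,b_l)=\sum_{b_0,\dots,b_{l-1}}w_l\,P\{S_{t+r}=(x_r,b_r),\ 0\le r\le l\}.$$
Let $\omega_l$ be the oscillation over $t$ of $\log(G_l(t,1)/G_l(t,0))$. Lemma 1 gives $\omega_0\le2\log(1/\kappa)$.

Put $J=\mathcal V\setminus\{i\}$, $\rho=p_{t+l,i}$, $q_b=q_i(x_l,b)$ and
$$g_b(t)=e_l(b)\,q_{\mathcal V}(x_l,b)\,G_l(t,b).$$
The transition probabilities give
$$q_bG_{l+1}(t,b)=p_{t+l,J}\big[(1-\rho q_b)g_b(t)+\rho q_bg_{1-b}(t)\big].$$
By (4), $\sum_tp_{t+l,\mathcal V}\,g_b(t)=1+O(\varepsilon_k)$ for both values of $b$. So the interval spanned by $\log(g_1(t)/g_0(t))$, which has length $\omega_l$, comes within $O(\varepsilon_k)$ of zero. Lemma 2 yields
$$\omega_{l+1}\le\lambda\big(\omega_l+O(\varepsilon_k)\big),\qquad\text{hence}\qquad\omega_m=O(\lambda^m+\varepsilon_k).$$

Furthermore,
$$h_j(b)=(1+O(\varepsilon_k))\,q_j(x,b)\,\frac{\sum_tG_m(t,b)\,p_{t+m,j}}{\sum_tG_m(t,b)}.$$
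The weighted averages for $b=0$ and $b=1$ have a ratio in $[e^{-\omega_m},e^{\omega_m}]$. Thus $\|\hat H_j-H_j(\theta^{(j)})\|=O(k^{-\delta})$, where
$$\delta=\min\Big\{\frac3{20},\ \frac{\log(1/\lambda)}{4\log(1/\beta)}\Big\}.$$

It remains to invert $H_j$ for a regular agent. This vector determines $q_j$ up to a factor, so by Appendix B only the true parameter has the value $H_j(\theta^{(j)})$.

A direction in the kernel of its derivative gives a function $\dot y\in\mathcal Y$ for which $\dot y/R(y_j)$ is constant. Since $R$ is strictly convex, Lemma 3 forces this constant, and hence the direction, to be zero. Compactness now gives
$$\|\vartheta-\theta^{(j)}\|\le C\,\|H_j(\vartheta)-H_j(\theta^{(j)})\|$$
on the set used by the algorithm. At $\vartheta=\theta_k^{(j)}$, the right side is at most $2C\|\hat H_j-H_j(\theta^{(j)})\|=O(k^{-\delta})$. ∎
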